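\documentclass[12pt,a4paper]{article}

\usepackage[left=2.5cm,right=2.5cm,top=3cm,bottom=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\diver}{div}
\DeclareMathOperator{\Var}{Var}

\newtheorem{teo}{Theorem}
\newtheorem{lema}[teo]{Lemma}
\newtheorem{cor}[teo]{Corollary}
\newtheorem{rem}[teo]{Remark}

\title{A second-moment proof of the error bound for kernel estimation of velocity fields}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Laurindo Monteiro and Oliveira bound the mean squared error of a kernel estimator of the velocity field that transports $N$ particles on the $d$-dimensional torus, observed with time step $h$. We give a short proof of their theorem and of the rate $O(h^2+N^{-2/(d+2)})$. The random denominator is handled by one pointwise inequality and the variance of a sum, with no concentration inequality and no reduction to a binomial count. The proof needs only a Lipschitz field, an initial density bounded above and below, and a nonnegative, compactly supported, square-integrable kernel.
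\end{abstract}

\section{Introduction}

\subsection{Motivation and related work}

The Fokker--Planck and McKean--Vlasov models of particle systems are both continuity equations
\begin{equation}\label{eq:cont}
\partial_t\mu_t+\diver(\mu_tv_t)=0,
\end{equation}
with $v_t=-\nabla V_t-\nabla\log\mu_t$ in the first case and an additional term $F*\mu_t$ in the second. \citet{MO} use this to recover $\nabla V_t$ and $F$ from particles that follow $v_t$. Both applications rest on their main result, Theorem~7, which bounds the mean squared error of a Nadaraya--Watson estimator of $v_t$. That theorem is the subject of this note.

The difficulty is that the denominator of the estimator is random and may be small. The original proof separates three events according to its size and applies Hoeffding's inequality. It also uses a bootstrap argument for the time discretization, and it obtains bounds on $\mu_t$ from an evolution formula for $\nabla\log\mu_t$.

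The standard proofs in regression count the sample points near the point of estimation. \citet[Theorem~5.2]{GKKW} take the indicator of a ball as the kernel and use a lemma on inverse moments of the binomial law. Other kernels must first be compared with indicators. \citet{BRT} allow square-integrable kernels that dominate an indicator. They split according to the count and apply Bernstein's inequality. For velocity fields, \citet{YBM} have recently found minimax rates with other estimators, for noiseless positions and an integrated loss.

We keep the bias--variance decomposition of the regression proofs. The comparison with an indicator, the count and the binomial estimate are all replaced by the single inequality \eqref{eq:key}. The idea comes from self-normalized importance sampling. Indeed, the resulting bound on the squared weights is the bound of \citet[Theorem~2.1]{APSS} with an independent random sign as test function, and we prove it directly. Related ways of trading a random denominator for its mean appear in kernel regression in \citet{Collomb} and \citet{DL}. The density bound of Section~\ref{sec:reg} is standard; see, for instance, \citet[Section~3.3]{YBM}. Our contribution is the short route to the theorem that these ingredients give.

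\subsection{Setting}

Let $\Pi^d=\R^d/R\Z^d$, let $v:[0,T]\times\Pi^d\to\R^d$ be a Lipschitz field, and let $X_t:\Pi^d\to\Pi^d$ be its flow. The initial positions $X_0^1,\dots,X_0^N$ are independent with density $\mu_0$, and $X_t^i=X_t(X_0^i)$. At time $t$ the particles are therefore independent with law $\mu_t=(X_t)_\#\mu_0$, which solves \eqref{eq:cont} weakly.

The observation times are $t_j=jh$ for $0\le j\le M$, where $h=T/M$. As in \citet{MO}, displacements are measured along the trajectories, so the observed difference quotients are
\begin{equation}\label{eq:Y}
Y_{j,i}=\frac{X^i_{t_{j+1}}-X^i_{t_j}}{h}=\frac1h\int_{t_j}^{t_{j+1}}v_s(X_s^i)\,ds .
\end{equation}
The estimator $\hat v_{t_j}(x)$ is a weighted average of noisy versions of these vectors, over the particles in a window of side $R\theta$ around $x$.

\subsection{Results and organization of the paper}

\begin{teo}[MSE of $\hat v_{t_j}$; informal]\label{teo:informal}
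For $N\ge2$ and $\theta=N^{-1/(d+2)}$,
\[
\E\|\hat v_{t_j}(x)-v_{t_j}(x)\|^2\le C\bigl(h^2+N^{-2/(d+2)}\bigr),
\]
with $C$ independent of $N$, $h$, $j$ and $x$.
\end{teo}

The formal statement, Theorem~\ref{teo:main}, covers both estimators of \citet{MO} and every $\theta\in(0,1)$, with explicit constants and weaker hypotheses. Corollary~\ref{cor:orig} puts it in the original form. In that form one dimensional factor is left implicit, and we show that it cannot be dropped when $d\ge5$.

Section~\ref{sec:est} defines the estimators. Section~\ref{sec:main} proves the theorem from two lemmas of a few lines each: a density bound, in Section~\ref{sec:reg}, and a bound on the weights, in Section~\ref{sec:tech}. The last lemma of Section~\ref{sec:tech} concerns only the dimensional factor and is not needed for the theorem. No result of \citet{MO} is used.

\medskip\noindent\textbf{Notation.} We write $\|\cdot\|$ and $\|\cdot\|_\infty$ for the Euclidean and maximum norms, and also for the distances they induce on $\Pi^d$. For a function, $\|\cdot\|_\infty$ is the supremum norm. The volume of $A\subset\Pi^d$ is $|A|$, and $e_1=(1,0,\dots,0)$.

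\section{Construction of estimators and assumptions}\label{sec:est}

\subsection{Kernel estimators for \texorpdfstring{$v_t$}{vt}}

Let $\kappa:\R^d\to[0,\infty)$ vanish outside $[-R/2,R/2]^d$ and satisfy
\[
\int\kappa=1,\qquad \eta:=\int\kappa^2<\infty .
\]
For $0<\theta<1$, regard $\kappa_\theta=\theta^{-d}\kappa(\cdot/\theta)$ as a function on $\Pi^d$ by periodization. Then $\int_{\Pi^d}\kappa_\theta=1$ and $\int_{\Pi^d}\kappa_\theta^2=\eta\theta^{-d}$. Given $x\in\Pi^d$ and $0\le j<M$, put
\begin{equation}\label{eq:weights}
K_i=\kappa_\theta(x-X^i_{t_j}),\qquad Z=\sum_{i=1}^NK_i,\qquad
W_i=\begin{cases}K_i/Z,&Z>0,\\ 0,&Z=0.\end{cases}
\end{equation}

The noise vectors $\epsilon_{j,i}\in\R^d$, for $0\le j\le M$ and $1\le i\le N$, are i.i.d., centered and independent of the initial positions, with $\E\|\epsilon_{j,i}\|^2\le d\sigma^2$. This includes $N(0,\sigma^2I)$. It also includes its periodization, represented in $[-R/2,R/2]^d$, since reduction modulo $R$ preserves symmetry and does not increase the norm. With $\bar\epsilon_{j,i}=(\epsilon_{j+1,i}-\epsilon_{j,i})/h$, the estimators of \citet{MO} are
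\begin{align*}
\hat v_{t_j}(x)&=e_1\one_{\{Z=0\}}+\sum_{i=1}^NW_i\,(Y_{j,i}+\epsilon_{j,i}),\\
\bar v_{t_j}(x)&=e_1\one_{\{Z=0\}}+\sum_{i=1}^NW_i\,(Y_{j,i}+\bar\epsilon_{j,i}).
\end{align*}
At the final time, $\hat v_{t_M}=\hat v_{t_{M-1}}$ and $\bar v_{t_M}=\bar v_{t_{M-1}}$.

\subsection{Assumptions}

\subsubsection{Assumption 1}
For all $s,t\in[0,T]$ and $x,y\in\Pi^d$,
\[
\|v_t(x)-v_s(y)\|\le L\bigl(|t-s|+\|x-y\|\bigr).
\]
In particular, $C_0:=1+\sup_{t,x}\|v_t(x)\|$ is finite.

\subsubsection{Assumption 2}
The initial density satisfies $0<\inf\mu_0\le\sup\mu_0<\infty$.

\medskip
Assumption~1 is that of \citet{MO}. Their Assumption~2 implies ours, because it makes $\log\mu_0$ Lipschitz on a compact space. By Lemma~\ref{lem:dens}, there are constants $\lambda_1,\lambda_2>0$ such that
\begin{equation}\label{eq:lambda}
\lambda_1\le\mu_t\le\lambda_2\quad\text{almost everywhere, for every }t\in[0,T].
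\end{equation}
We fix any such pair.

\section{Estimation of the vector field}\label{sec:main}

The law of the particles enters the bound through one number,
\[
q=\frac{(\E K_1)^2}{\E K_1^2}.
\]
In the language of importance sampling, $Nq$ is the effective sample size.

\begin{teo}[MSE of $\hat v_{t_j}$ and $\bar v_{t_j}$]\label{teo:main}
Under Assumptions 1 and 2, let $x\in\Pi^d$, $N\ge1$, $0<\theta<1$, $0\le j<M$ and $t\in[t_j,t_{j+1}]$. Then $q\ge c\,\theta^d$ with $c=\lambda_1^2/(\lambda_2\eta)$, and
\begin{equation}\label{eq:main}
\E\|\hat v_{t_j}(x)-v_t(x)\|^2\le C_0^2e^{-Nq}+\Bigl(LhC_0+\frac{\sqrt d}{2}R\theta L\Bigr)^2+\frac{4d\sigma^2}{Nq}.
\end{equation}
The same bound holds for $\bar v_{t_j}$ with $2\sigma^2/h^2$ in place of $\sigma^2$.
\end{teo}

The estimators at time $t_M$ are covered by taking $j=M-1$ and $t=t_M$. For $\theta=N^{-1/(d+2)}$ we have $Nq\ge cN^{2/(d+2)}$, and Theorem~\ref{teo:informal} follows because $e^{-Nq}\le1/(Nq)$.

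\begin{proof}
By \eqref{eq:lambda}, $\E K_1\ge\lambda_1$ and $\E K_1^2\le\lambda_2\eta\theta^{-d}$. Hence $q\ge c\,\theta^d$.

The error equals $B+\sum_iW_i\epsilon_{j,i}$, where
\[
B=(e_1-v_t(x))\one_{\{Z=0\}}+\sum_iW_i\bigl(Y_{j,i}-v_t(x)\bigr).
\]
Both $B$ and the weights are functions of the initial positions. Given these positions, the noise vectors are independent and centered, so
\begin{equation}\label{eq:split}
\E\|\hat v_{t_j}(x)-v_t(x)\|^2\le\E\|B\|^2+d\sigma^2\,\E\sum_iW_i^2 .
\end{equation}

For $s\in[t_j,t_{j+1}]$ we have $|s-t|+\|X_s^i-X_{t_j}^i\|\le hC_0$. Therefore \eqref{eq:Y} and Assumption~1 give
\begin{equation}\label{eq:bias}
\|Y_{j,i}-v_t(x)\|\le LhC_0+L\|x-X^i_{t_j}\|.
\end{equation}
If $W_i>0$, then $\|x-X^i_{t_j}\|_\infty\le R\theta/2$, and the right side is at most $b:=LhC_0+\frac{\sqrt d}{2}R\theta L$. The weights are nonnegative and sum to $\one_{\{Z>0\}}$. Thus $\|B\|\le b$ when $Z>0$, and $\|B\|\le C_0$ when $Z=0$. Now \eqref{eq:split} yields
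\[
\E\|\hat v_{t_j}(x)-v_t(x)\|^2\le C_0^2\,\Prob(Z=0)+b^2+d\sigma^2\,\E\sum_iW_i^2,
\]
and Lemma~\ref{lem:weights} gives \eqref{eq:main}. For $\bar v_{t_j}$, use instead the vectors $\bar\epsilon_{j,i}$. They are centered and independent over $i$, and $\E\|\bar\epsilon_{j,i}\|^2\le2d\sigma^2/h^2$.
\end{proof}

We now match the notation of \citet[Theorem~7]{MO}. The bound stated there is
\begin{equation}\label{eq:orig}
\E\|\hat v_{t_j}(x)-v_{t_j}(x)\|^2\le Ce^{-NC_{\theta,\kappa}}+16(LhC)^2+(R\theta L)^2+\frac{8\sigma^2C}{N\theta^dR^{2d}},
\end{equation}
with the last term multiplied by $2/h^2$ for $\bar v_{t_j}$. The exponent comes from their Lemmas~21 and~22, in which $\kappa$ is bounded and $\kappa\ge C_4>0$ on $[-R/4,R/4]^d$. It is at most the following value, which we adopt:
\[
C_{\theta,\kappa}=2a^2,\qquad a=\frac{\lambda_1C_4(R\theta/2)^d}{\|\kappa\|_\infty}.
\]
The term $(R\theta L)^2$ is obtained there from $\|v_t(x)-v_t(y)\|\lesssim L\|x-y\|_\infty$. So either $L$ refers to the maximum distance, or a dimensional factor is understood. We cover both readings.

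\begin{cor}[Original form]\label{cor:orig}
For such a kernel, \eqref{eq:orig} and its analogue for $\bar v_{t_j}$ hold in every dimension, with $C=\max\{C_0^2,\,dR^{2d}/(2c)\}$, if Assumption~1 holds for the distance $\|x-y\|_\infty$. For the Euclidean distance they hold with $\frac d3(R\theta L)^2$ in place of $(R\theta L)^2$.
\end{cor}

\begin{proof}
From $K_1^2\le\|\kappa\|_\infty\theta^{-d}K_1$ and $C_4(R/2)^d\le\int\kappa=1$ we get $q\ge\lambda_1\theta^d/\|\kappa\|_\infty\ge a$. From $C_4\le\|\kappa\|_\infty$ and $\lambda_1R^d\le1$ we get $a\le1/2$. Hence $q\ge C_{\theta,\kappa}$, which handles the first term of \eqref{eq:main}. The last term is handled by $q\ge c\,\theta^d$. Since $(y+z)^2\le4y^2+\frac43z^2$, the middle term is at most $4(LhC_0)^2+\frac d3(R\theta L)^2$. For the maximum distance, \eqref{eq:bias} holds with $\|x-X^i_{t_j}\|_\infty$, and the factor $d$ in this term disappears.
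\end{proof}

With the Euclidean distance and no dimensional factor, the corollary gives \eqref{eq:orig} for $d\le3$. Lemma~\ref{lem:dim} shows that this literal version is still true for $d=4$ and is false for $d\ge5$.

\begin{rem}
The exponent $C_{\theta,\kappa}$ has order $\theta^{2d}$. At $\theta=N^{-1/(d+2)}$, the product $NC_{\theta,\kappa}$ has order $N^{(2-d)/(d+2)}$, so the first term of \eqref{eq:orig} does not tend to zero when $d\ge2$. The exponent $q\ge c\,\theta^d$ of Theorem~\ref{teo:main} gives the announced rate in every dimension.
\end{rem}

\section{Regularity estimate of \texorpdfstring{$\mu_t$}{the density}}\label{sec:reg}

A Lipschitz flow changes volumes by a bounded factor, so no derivative of $\mu_t$ has to be estimated.

\begin{lema}\label{lem:dens}
Under Assumptions 1 and 2, \eqref{eq:lambda} holds with $\lambda_1=e^{-dLT}\inf\mu_0$ and $\lambda_2=e^{dLT}\sup\mu_0$.
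\end{lema}

\begin{proof}
By Gr\"onwall's inequality, forward and backward in time, $X_t$ and $X_t^{-1}$ are $e^{LT}$-Lipschitz. An $\ell$-Lipschitz map multiplies $d$-dimensional volume by at most $\ell^d$ \citep[Sections~2.2 and~2.4]{EG}. Hence $e^{-dLT}|A|\le|X_t^{-1}(A)|\le e^{dLT}|A|$ for every Borel set $A$. Since $\mu_t(A)=\int_{X_t^{-1}(A)}\mu_0$, we get $\lambda_1|A|\le\mu_t(A)\le\lambda_2|A|$.
\end{proof}

\section{Technical lemmas}\label{sec:tech}

\begin{lema}[Normalized weights]\label{lem:weights}
Let $K_1,\dots,K_N$ be i.i.d.\ and nonnegative, with $0<\E K_1^2<\infty$. Define $Z$ and $W_i$ as in \eqref{eq:weights}, and let $q=(\E K_1)^2/\E K_1^2$. Then
\[
\Prob(Z=0)\le e^{-Nq}\qquad\text{and}\qquad\E\sum_iW_i^2\le\frac4{Nq}.
\]
\end{lema}

\begin{proof}
By Cauchy--Schwarz, $(\E K_1)^2\le\Prob(K_1>0)\,\E K_1^2$. So $\Prob(Z=0)\le(1-q)^N\le e^{-Nq}$.

Next, multiply $(\E Z)^2\le2Z^2+2(Z-\E Z)^2$ by $\sum_iW_i^2$. Since $ZW_i=K_i$ and $\sum_iW_i^2\le1$, every outcome satisfies
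\begin{equation}\label{eq:key}
(\E Z)^2\sum_iW_i^2\le2\sum_iK_i^2+2(Z-\E Z)^2 .
\end{equation}
The right side has mean $2N\E K_1^2+2N\Var K_1\le4N\E K_1^2$. Divide by $(\E Z)^2=N^2(\E K_1)^2$.
\end{proof}

The proofs of Theorem~\ref{teo:main} and Corollary~\ref{cor:orig} are now complete. The last lemma decides in which of the remaining dimensions the factor $d/3$ can be replaced by $1$. We require $C$ to be independent of $h$ as well as of $N$ and $\theta$, as the rate demands. Otherwise the term $16(LhC)^2$ would absorb any such factor.

\begin{lema}[The dimensional factor]\label{lem:dim}
Let $L$ refer to the Euclidean distance. If $d=4$, then \eqref{eq:orig} and its analogue for $\bar v_{t_j}$ hold with some $C$ independent of $N$, $\theta$ and $h$. If $d\ge5$, there is an example satisfying all the hypotheses of \citet[Theorem~7]{MO} for which no such $C$ exists.
\end{lema}

\begin{proof}
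Let $d=4$. If $Nq<1$, the excess $\frac13(R\theta L)^2$ in Corollary~\ref{cor:orig} is at most $(RL)^2e^{-Nq}$ and is absorbed by the first term. Suppose $Nq\ge1$, so that $\E Z^2\le2(\E Z)^2$. Put
\[
D=\sum_iW_i\Bigl(1-\frac{\|x-X_{t_j}^i\|}{R\theta}\Bigr)\in[0,1],\qquad
\gamma=\frac{\lambda_1}{\lambda_2}\int\kappa(u)\Bigl(1-\frac{\|u\|}{R}\Bigr)du\in(0,1].
\]
By \eqref{eq:lambda}, $\E[ZD]\ge\gamma\,\E Z$, so Cauchy--Schwarz gives $\E D^2\ge\delta:=\gamma^2/2$. Thus $\E(1-D)^2\le1-\E D^2\le1-\delta$. By \eqref{eq:bias}, $\|B\|\le LhC_0+R\theta L(1-D)$ when $Z>0$. Using $(y+z)^2\le y^2/\delta+z^2/(1-\delta)$, we may therefore replace the middle term of \eqref{eq:main} by $(LhC_0)^2/\delta+(R\theta L)^2$. This gives the claim.

Let $d\ge5$. The corners of $[-R/2,R/2]^d$ have norm greater than $R$. On this cube let $\kappa$ be a smooth, positive, even, periodic probability density, so concentrated near the corners that $m:=\int\|u\|\kappa(u)\,du>R$. It has mean zero, and $\|\nabla\kappa\|/\kappa$ is bounded on the torus. Take $\mu_0$ uniform, $L=1$ and $\lambda_1=e^{-dT}R^{-d}$, and fix $0<\theta<\min\{1,\sqrt{\lambda_1/2}\}$. Let $v_t=\phi\,e_1$, where $\phi$ is a smooth $1$-Lipschitz mollification of $y\mapsto\|y\|$ on $\Pi^d$, with uniform error less than $\theta(m-R)/2$. Then
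\[
\beta:=\int\kappa(u)\phi(-\theta u)\,du-\phi(0)>R\theta .
\]
Take $x=0$ and $j=0$, and note that $\|Y_{0,i}-v_0(X_0^i)\|\le hC_0$. By the law of large numbers, as $N\to\infty$ the error $\hat v_0(0)-v_0(0)$ converges almost surely to a vector within $hC_0$ of $\beta e_1$. By Fatou's lemma, if $N\to\infty$ and then $h\to0$, the lower limit of the left side of \eqref{eq:orig} is at least $\beta^2$. The right side tends to $(R\theta)^2<\beta^2$.
\end{proof}

\end{document}
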